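# The Smallest Force That Makes a Weakly Damped Duffing Oscillator Chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the double-well Duffing equation with damping $\nu$ and an input of arbitrary waveform, the infimum of the peak amplitudes that produce a horseshoe is shown to be $(K+o(1))\nu^{3/2}$ as $\nu\to0$, with $K$ explicit. For small $\nu$, inputs below this level by a fixed factor leave exactly three asymptotic regimes. For $u''+\nu u'-u+u^3=\mu(t)$ one has $K=\pi(2/243)^{1/4}$. The proof rests on two exact results for the envelope equation. Among drives of given mean power, a monochromatic one maximizes the Lyapunov exponent. Suitably modulated drives create horseshoes at powers arbitrarily close to the classical bistability threshold.

**Keywords:** *Duffing equation; chaos; control theory; Kerr oscillator; Lyapunov exponent; horseshoe.*

**Mathematics Subject Classification (2020):** 34C28, 34D08, 70K40, 49K15.

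## 1 Problems and Motivations

This paper concerns the dissipative Duffing system

$$u''+\nu u'=au\Big(\lambda-\frac12u^2\Big)+\mu_0+\mu(t),\qquad t\ge0, \tag{1}$$

where $a,\lambda>0$ and the static load $\mu_0$ are fixed, the damping $\nu>0$ is small, and the input $\mu$ is a bounded measurable function. Gao [4] obtains (1) as a one-mode model of a buckled beam and treats the force as a control. From the discriminant of a dual algebraic equation he derives the inequality

$$\lambda_p(t):=\frac32\,\Big|\frac{\mu_0+\mu-u''-\nu u'}{a}\Big|^{2/3}>\lambda , \tag{2}$$

and proposes enforcing it as a control against chaos. Condition (2) involves the unknown response. One may ask instead for a criterion on the input alone: *how weak must a force be to exclude chaos, whatever its waveform?*

Earlier work approaches this question from two sides. The theory of small bounded inputs goes back to Loud [12] for a single well. For the double well, Haraux [6] proved that a small input leaves exactly three asymptotic regimes if the damping is large. Ghisi, Gobbino and Haraux [5] removed the restriction on the damping. They did not determine the largest admissible input. Criteria based on the size of the variation of the stiffness, such as that of [7], require this variation to be $O(\nu)$. A resonant response has amplitude of order $\|\mu\|_\infty/\nu$, so in the asymmetric wells of (1) such criteria reach only inputs of order $\nu^2$.

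On the other side, Melnikov's method gives horseshoes (Holmes [8]), and the waveform has been optimized within that method (Lenci and Rega [11]). For every waveform it needs an amplitude at least of order $\nu$. Chaos outside the Melnikov criterion has been found numerically [2]. For modulated resonant forces it has been observed both numerically (Miles [13]) and experimentally, in the bistable regime (Defoort *et al.* [3]). For a harmonic force, bistability begins at a classical amplitude $B\nu^{3/2}$, where the resonance curve folds over (Landau and Lifshitz [10, §29]). That computation does not say whether another waveform can do more with less.

We close the gap between the two sides, to leading order in $\nu$. The results are the following.

(a) For the envelope equation of (1), known as the driven Kerr oscillator, we find the exact maximum of the Lyapunov exponent over all drives of given mean power. In particular, no modulation lowers the power needed for bistability.

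(b) In the same equation, any peak power above that threshold suffices for a horseshoe.

(c) As $\nu\to0$, the peak amplitude needed to create one extra asymptotic regime in (1) and the peak amplitude needed to create a horseshoe are both asymptotic to $\frac\pi4B\nu^{3/2}$. Among inputs with peak $O(\nu^{3/2})$, the corresponding root-mean-square threshold is $B\nu^{3/2}/\sqrt2$.

It also follows that (2) does not exclude horseshoes.

Section 2 fixes the definitions and introduces a moving frame. Sections 3 and 4 prove (a) and (b). Section 5 transfers them to the Duffing system.

## 2 Framework for Envelope Dynamics and Classification of Inputs

The potential of (1) is $U(u)=\frac a2(\frac12u^2-\lambda)^2-\mu_0u$. Throughout we assume

$$|\mu_0|\ne\mu_c:=a(2\lambda/3)^{3/2}.$$

Then $U$ has $N$ critical points, all nondegenerate. If $|\mu_0|<\mu_c$, then $N=3$, with two minimizers and a local maximizer $u_0$. If $|\mu_0|>\mu_c$, then $N=1$. To each minimizer $u_*$ we attach the positive numbers

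$$\omega=\sqrt{a\Big(\frac32u_*^2-\lambda\Big)},\qquad \beta=\frac{3a^2(7u_*^2+2\lambda)}{32\,\omega^3},\qquad B_*=\Big(\frac{4\omega^2}{3\sqrt3\,\beta}\Big)^{1/2}. \tag{3}$$

Let $B$ be the smallest of the $B_*$. Inputs are measured by $\|\mu\|_\infty$ and by

$$\|\mu\|_{\rm rms}=\limsup_{t\to\infty}\Big(\frac1t\int_0^t\mu^2\Big)^{1/2}.$$

**Definition 2.1** Two solutions of (1) belong to the same *regime* if the difference of their states $(u,u')$ tends to zero as $t\to\infty$. A *horseshoe* of a diffeomorphism is a compact hyperbolic invariant set on which it is topologically conjugate to the full shift on two symbols. The input $\mu$ is called

(1) *regular* if there are exactly $N$ regimes;

(2) *chaotic* if it is periodic and the period map of (1) has a horseshoe. ♢

A chaotic input has infinitely many regimes, since distinct periodic points of the horseshoe are not asymptotic to each other.

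**Problem 2.1 (Threshold Problem)** Determine

$$M_r(\nu)=\inf\{\|\mu\|_\infty:\ \mu\text{ is not regular}\},\qquad M_c(\nu)=\inf\{\|\mu\|_\infty:\ \mu\text{ is chaotic}\}.$$

Near a minimizer, (1) will be reduced to the *envelope equation*

$$\dot A=-A+i|A|^2A+f(s),\qquad A\in\mathbb C, \tag{4}$$

where the dot denotes differentiation in a slow time $s$. The *drive* $f$ is locally square integrable, and its *mean power* is $\limsup_{s\to\infty}s^{-1}\int_0^s|f|^2$. Solutions are global, because $\frac d{ds}|A|\le-|A|+|f|$. The variational equation is

$$\dot\delta=-\delta+i|A|^2\delta+2i\,\mathrm{Re}(\bar A\delta)A. \tag{5}$$

As a real linear system it has trace $-2$. The *Lyapunov exponents* are the numbers $\limsup_{s\to\infty}s^{-1}\log|\delta(s)|$ with $\delta\ne0$.

**Lemma 2.1 (Moving Frame)** *Let $A$ solve (4) and let $\delta\neq0$ solve (5). Write*

$$\delta=|\delta|e^{i\varphi},\qquad Ae^{-i\varphi}=X-iY,\qquad fe^{-i\varphi}=f_1-if_2 .$$

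*Then*

$$\frac d{ds}\log|\delta|=2XY-1,\qquad \dot\varphi=3X^2+Y^2, \tag{6}$$

$$f_1=\dot X+X+2X^2Y,\qquad f_2=\dot Y+Y-2X^3. \tag{7}$$

*Conversely, every $C^1$ path $(X,Y)$ arises in this way from a continuous drive, with $\delta(0)=1$.*

**Proof** By (5), $\dot\delta/\delta=-1+i(X^2+Y^2)+2iX(X-iY)$, which is (6). Then (4) gives

$$\dot X-i\dot Y=-(1+2iX^2)(X-iY)+f_1-if_2,$$

which is (7). For the converse, define $\delta$ by (6) and $f_1,f_2$ by (7), and reverse the computation. □

## 3 Dissipation Inequality and the Sharp Lyapunov Bound

For $0<\sigma<1$ put

$$P=\frac{\sigma(1+\sigma^2)^2}{1-\sigma^2},\qquad g=\sigma\sqrt{\frac{1+3\sigma^2}{1-\sigma^2}},\qquad m=\frac{g(1+\sigma^2)}{\sigma}. \tag{8}$$

Both $P$ and $g$ increase strictly from $0$ to $\infty$. We therefore regard $\sigma$, $g$ and $m$ as functions of $P>0$. We have $g=1$ exactly when $\sigma^2=1/3$, that is, when $P$ equals

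$$P_c=\frac8{3\sqrt3}.$$

This is the classical bistability threshold of (4) under monochromatic drives.

We bound the growth of $\delta$ by means of a storage function in the sense of Willems [17]. Oeri and Goluskin [14] use auxiliary functions of the state and the tangent direction to bound Lyapunov exponents of autonomous systems numerically. Here the drive is arbitrary, and an optimal function can be written down.

**Lemma 3.1 (Dissipation Inequality)** *For each $P>0$ there is $V\in C^1(\mathbb R^2)$ with $0\le V\le(1+g)(X^2+Y^2)$ and the following property. Along every locally absolutely continuous path $(X,Y)$, with $f_1,f_2$ given by (7),*

$$m(2XY-g)+\frac{dV}{ds}\le f_1^2+f_2^2-P\qquad\text{a.e.} \tag{9}$$

**Proof** Let $\kappa=\sigma^2/g\in(0,1)$, $S=2X^2$ and $S_1=(1+3\sigma^2)/(2\sigma)$. From (8),

$$g^2+\sigma^2=\frac{2\sigma^2(1+\sigma^2)}{1-\sigma^2},\qquad g^2-\sigma^4=\frac{\sigma^2(1+\sigma^2)^2}{1-\sigma^2},\qquad g^2-1=\frac{3\sigma^4+2\sigma^2-1}{1-\sigma^2},$$

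and therefore

$$m=(g+\kappa)S_1,\qquad \frac{(g+\kappa)^2}{1-\kappa^2}=\frac{4\sigma^2}{1-\sigma^2},\qquad mg-P=\frac{2\sigma^3(1+\sigma^2)}{1-\sigma^2}. \tag{10}$$

Define

$$w(X)=\begin{cases}(1+g)X,&S\le S_1,\\[2pt] (1-\kappa)X+\dfrac m{2X},&S\ge S_1,\end{cases}\qquad V=2\int_0^Xw+(1-\kappa)Y^2 .$$

By the first identity in (10), $w$ is continuous and $0\le w(X)/X\le1+g$. This gives the bounds on $V$.

Add the inequalities $f_1^2\ge2wf_1-w^2$ and $f_2^2\ge2(1-\kappa)Yf_2-(1-\kappa)^2Y^2$, and insert (7). The result is

$$f_1^2+f_2^2\ge\frac{dV}{ds}+2mXY+Q,$$

where

$$Q=2wX-w^2+(1-\kappa^2)Y^2+2XY\big(2wX-2(1-\kappa)X^2-m\big).$$

It remains to show that $Q\ge P-mg$.

Let $S\le S_1$. Then

$$Q=(1-g^2)X^2+(1-\kappa^2)Y^2-2XY(g+\kappa)(S_1-S).$$

Minimizing over $Y$ and using (10), we get

$$Q\ge Q_0(S):=-\frac{S}{2(1-\sigma^2)}\Big[3\sigma^4+2\sigma^2-1+(1+3\sigma^2-2\sigma S)^2\Big].$$

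Moreover,

$$\begin{aligned}Q_0(S)+mg-P&=\frac{2\sigma}{1-\sigma^2}\Big[\sigma^2(1+\sigma^2)-(2\sigma+3\sigma^3)S+(1+3\sigma^2)S^2-\sigma S^3\Big]\\&=\frac{2\sigma}{1-\sigma^2}\,(S-\sigma)^2\,(1+\sigma^2-\sigma S).\end{aligned}$$

This is nonnegative, because $\sigma S\le(1+3\sigma^2)/2<1+\sigma^2$.

Let $S\ge S_1$. Then the last term of $Q$ vanishes, and

$$Q\ge2wX-w^2=(1-\kappa^2)X^2+\kappa m-\frac{m^2}{4X^2}.$$

The right side increases with $S$. At $S=S_1$ it equals $(1-g^2)S_1/2=Q_0(S_1)\ge P-mg$. □

**Theorem 3.1 (Sharp Lyapunov Bound)** *Let $P>0$. If the drive has mean power at most $P$, then every Lyapunov exponent of every solution of (4) is at most $g(P)-1$. This value is attained for a monochromatic drive with $|f|^2\equiv P$.*

*Furthermore, for any drive, any two solutions with $|A(0)|,|\tilde A(0)|\le R$ satisfy*

$$|A(s)-\tilde A(s)|\le|A(0)-\tilde A(0)|\exp\Big\{(g-1)s+\frac1m\int_0^s(|f|^2-P)+\frac{(1+g)R^2}m\Big\}. \tag{11}$$

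*In particular, if the mean power is less than $P_c$, all solutions converge to one another exponentially.*

**Proof** By (6) and (9),

$$\frac d{ds}\log|\delta|\le g-1+\frac1m\Big(|f|^2-P-\frac{dV}{ds}\Big). \tag{12}$$

Hence $|\delta(s)|/|\delta(0)|$ is at most the exponential in (11) whenever $|A(0)|\le R$. This bounds the exponents. Integration along the segment from $A(0)$ to $\tilde A(0)$ gives (11). If $P<P_c$, then $g<1$, which gives the last assertion.

For attainment, apply Lemma 2.1 to the constant path $(X_0,Y_0)$ with $2X_0^2=\sigma$ and $2X_0Y_0=g$. Put

$$O=X_0-iY_0,\qquad \Delta=3X_0^2+Y_0^2>0. \tag{13}$$

We obtain $A=Oe^{i\Delta s}$, $f=(1+i\sigma)Oe^{i\Delta s}$ and $\delta=e^{(g-1+i\Delta)s}$. Finally,

$$|f|^2=\frac{(1+\sigma^2)(\sigma^2+g^2)}{2\sigma}=P.\qquad\square$$

**Remark 3.1** The elementary estimate $2XY\le|A|^2$ bounds the exponents by $P-1$, and so gives convergence only for $P<1$. The true threshold is $P_c\approx1.54$, and $g(P)\sim\sqrt P$ as $P\to\infty$.

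## 4 Horseshoes in the Envelope System

Three standard results will be used.

(A) A $C^\infty$ planar vector field is $C^\infty$ conjugate to its linear part near a saddle whose eigenvalues have irrational ratio (Sternberg [15]).

(B) A compact invariant set of a planar diffeomorphism is hyperbolic if it carries two complementary cone fields, one strictly invariant and uniformly expanded under the derivative, and the other under its inverse [9, §6.4].

(C) A hyperbolic set persists, with conjugate dynamics, under perturbations that are $C^1$-small on a neighbourhood of it [9, §18.2].

The drive constructed below is a kick followed by a long relaxation, a pattern familiar from Wang and Young [16]. The symbolic orbits are found as in the anti-integrable limit of Aubry and Abramovici [1]. The point here is that the kick needs arbitrarily little extra power.

**Theorem 4.1 (Chaos Above the Threshold)** *For every $F>\sqrt{P_c}$ there is a periodic, piecewise continuous drive with $|f|\le F$ for which the period map of (4) has a horseshoe.*

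**Proof** *Step 1. A saddle.* Choose $P\in(P_c,F^2)$ such that $g=g(P)>1$ is irrational. Take $O$ and $\Delta$ from (13). In the frame rotating with frequency $\Delta$, the extremal drive of Theorem 3.1 gives the autonomous equation

$$\dot A=-(1+i\Delta)A+i|A|^2A+(1+i\sigma)O .$$

Denote its flow by $\Phi_s$. The point $O$ is an equilibrium, with eigenvalue $g-1$ and eigenvector $1$. The trace is $-2$, so the other eigenvalue is $-(g+1)$.

Let $\Gamma^u$ and $\Gamma^s$ be the local unstable and stable curves. Let $e^{i\psi}$ be tangent to $\Gamma^s$ at $O$, with $\psi\in[2\pi,4\pi)$. By (A) there are smooth coordinates $(x,y)$ on a box $|x|,|y|<r$ about $O$ in which

$$\dot x=(g-1)x,\qquad \dot y=-(g+1)y. \tag{14}$$

Thus $\Gamma^u=\{y=0\}$ and $\Gamma^s=\{x=0\}$.

*Step 2. Turning the unstable direction into the stable one.* Call a $C^1$ path $(X,Y)$ on $[0,\tau]$ *admissible* if $X-iY$ runs from $O$ to $Oe^{-i\psi}$ and $f_1^2+f_2^2<F^2$ throughout.

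Lemma 2.1 associates with such a path a drive $f$ and a solution $A$ with $A(0)=O$ and $A(\tau)=Oe^{i\Theta}$, where $\Theta=\varphi(\tau)-\psi$. Let $G$ be the solution map of (4) from time $0$ to time $\tau$, followed by multiplication by $e^{-i\Theta}$. Then $G(O)=O$, and $DG(O)$ sends $1$ to a positive multiple of $e^{i\psi}$. So $G(\Gamma^u)$ is tangent to $\Gamma^s$ at $O$.

An admissible path exists. Take $X+iY=\bar Oe^{i\eta}$, where $\eta(0)=0$ and $\dot\eta=2X^2+\sigma$. Since $\dot\eta\ge\sigma$, the angle $\eta$ reaches $\psi$ at a finite time $\tau$. By (7),

$$f_1+if_2=(1+i\dot\eta-2iX^2)(X+iY)=(1+i\sigma)(X+iY),$$

so $|f|^2=P<F^2$. Since $\psi\ge2\pi$, there is a time $s_1\in(0,\tau)$ with $Y(s_1)=0$.

*Step 3. Making the tangency quadratic.* Parametrize $\Gamma^u$ with velocity $1$ at $O$, and transport it by (4). At the point $A(s)$, the first derivative of the transported curve is $\delta$. Let $\delta_2$ be its second derivative. Then $\delta_2$ satisfies (5) with the additional term

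$$i\big(2|\delta|^2A+4\,\mathrm{Re}(\bar A\delta)\delta\big).$$

Since (5) has trace $-2$, it follows that

$$\frac d{ds}\mathrm{Im}(\bar\delta\delta_2)=-2\,\mathrm{Im}(\bar\delta\delta_2)+6|\delta|^3X .$$

By (6), the signed curvature $k=\mathrm{Im}(\bar\delta\delta_2)/|\delta|^3$ obeys

$$\dot k=(1-6XY)k+6X, \tag{15}$$

and $k(0)$ does not depend on the path.

Replace $X$ by $X+\alpha\zeta$. Here $\zeta\ge0$ is a nonzero smooth function supported in $(0,\tau)$, so close to $s_1$ that $1-kY>0$ on its support. The path stays admissible for small $\alpha$, and (15) gives

$$\frac{dk(\tau)}{d\alpha}\Big|_{\alpha=0}=6\int_0^\tau\exp\Big(\int_s^\tau(1-6XY)\Big)(1-kY)\,\zeta\,ds>0 .$$

We may therefore fix an admissible path for which $k(\tau)$ differs from the curvature at $O$ of $\Gamma^s$, oriented by $e^{i\psi}$. The tangency is then quadratic.

*Step 4. Unfolding the tangency.* Keep this $\Theta$ fixed. Put

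$$A_\alpha(s)=A(s)+i\alpha\frac s\tau e^{i(\Theta+\psi)},\qquad f_\alpha=\dot A_\alpha+A_\alpha-i|A_\alpha|^2A_\alpha .$$

For small $\alpha$ we still have $|f_\alpha|<F$. The corresponding map $G_\alpha$ depends smoothly on $\alpha$. Also $G_\alpha(O)=O+i\alpha e^{i\psi}$, which moves transversally to $\Gamma^s$.

Write $G_\alpha=(G_1,G_2)$ in the coordinates (14). At $x=y=\alpha=0$ we have

$$G_1=\partial_xG_1=0,\qquad \partial_x^2G_1\ne0,\qquad \partial_\alpha G_1\neq0 .$$

Hence, for small $\alpha$ of a suitable sign, $G_1(\cdot,0)$ has two simple zeros $\xi_1\ne\xi_2$ close to $0$. Fix such an $\alpha$, and write $G$ for $G_\alpha$.

*Step 5. The horseshoe.* Let $T$ be large, with $\Theta+\Delta T\in2\pi\mathbb Z$. Use the drive $f_\alpha$ on $[0,\tau)$ and the drive $(1+i\sigma)Oe^{i(\Theta+\Delta(s-\tau))}$ on $[\tau,\tau+T)$, and extend periodically. The period map is $\Psi=\Phi_T\circ G$.

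Choose $b>0$ so small that the intervals $I_j=[\xi_j-b,\xi_j+b]$ are disjoint, and that the squares $I_j\times[-b,b]$ and their images under $G$ lie in the box. For small $(p,y)$, let $x=H_j(p,y)$ be the solution of $G_1(x,y)=p$ near $\xi_j$. Given $(j_n)\in\{1,2\}^{\mathbb Z}$, consider the equations

$$x_n=H_{j_n}\big(e^{-(g-1)T}x_{n+1},\,e^{-T}q_n\big),\qquad q_{n+1}=e^{-gT}G_2\big(x_n,\,e^{-T}q_n\big) \tag{16}$$

for $(x_n,q_n)\in I_{j_n}\times[-b,b]$. Any solution gives an orbit $(x_n,e^{-T}q_n)$ of $\Psi$, because a trajectory segment of (14) with both ends in the box stays in the box.

As $T\to\infty$, the right sides of (16) tend uniformly to $\xi_{j_n}$ and $0$, and their first partial derivatives tend uniformly to zero. Fix $T$ so large that these derivatives are at most $1/4$ in modulus and the right sides map $\prod_n(I_{j_n}\times[-b,b])$ into itself. They then define a contraction with constant $1/2$ in the supremum norm. So (16) has a unique solution.

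Each equation couples only neighbouring indices. Hence itineraries that agree for $|n|\le n_0$ give points $(x_0,q_0)$ at distance $O(2^{-n_0})$. The map $(j_n)\mapsto(x_0,e^{-T}q_0)$ is thus continuous. It is injective because $I_1\cap I_2=\emptyset$. By uniqueness it conjugates the shift to $\Psi$ on its compact image.

Along these orbits, tangent vectors satisfy

$$|dx_n|\le\tfrac14(|dx_{n+1}|+|dq_n|),\qquad |dq_{n+1}|\le\tfrac14(|dx_n|+|dq_n|).$$

If $|dq_n|\le|dx_n|$, then $|dx_{n+1}|\ge3|dx_n|$ and $|dq_{n+1}|\le\frac12|dx_n|$. Consequently, a nonzero vector with $|dx_{n+1}|\le|dq_{n+1}|$ must have $|dx_n|<|dq_n|$, and then $|dq_n|\ge2|dq_{n+1}|$. By (B) the invariant set is hyperbolic. □

## 5 Threshold of Chaos in the Dissipative Duffing System

We can now solve Problem 2.1 to leading order.

**Theorem 5.1 (Regularity and Chaos Criteria)** *Fix $a,\lambda>0$, $|\mu_0|\ne\mu_c$, $\varepsilon\in(0,1)$ and $L>0$. There is $\nu_0>0$ such that the following hold for $0<\nu<\nu_0$.*

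(i) *Every input with $\|\mu\|_\infty\le(1-\varepsilon)\frac\pi4B\nu^{3/2}$ is regular.*

(ii) *Every input with $\|\mu\|_{\rm rms}\le(1-\varepsilon)\frac1{\sqrt2}B\nu^{3/2}$ and $\|\mu\|_\infty\le L\nu^{3/2}$ is regular.*

(iii) *Some trigonometric polynomial with $\|\mu\|_\infty\le(1+\varepsilon)\frac\pi4B\nu^{3/2}$ is chaotic.*

(iv) *Some trigonometric polynomial with $\|\mu\|_{\rm rms}\le(1+\varepsilon)\frac1{\sqrt2}B\nu^{3/2}$ and $\|\mu\|_\infty\le(1+\varepsilon)B\nu^{3/2}$ is chaotic.*

*In particular,*

$$\lim_{\nu\to0}\frac{M_r(\nu)}{\nu^{3/2}}=\lim_{\nu\to0}\frac{M_c(\nu)}{\nu^{3/2}}=\frac\pi4B. \tag{17}$$

For $\mu_0=0$ we have $\omega^2=2a\lambda$ and $\beta=3a/(4\omega)$, so the limit is $\pi(8a\lambda^3/243)^{1/4}$. For $u''+\nu u'-u+u^3=\mu(t)$ it is $\pi(2/243)^{1/4}\approx0.946$.

The proof needs two lemmas. Constants below may depend on $a,\lambda,\mu_0$ and on the fixed bounds $L,L',R$, but not on $\nu$ or on the input.

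**Lemma 5.1 (Reduction)** *Let $u_*$ be a minimizer of $U$. Near $(u_*,0)$ the phase plane has a real-analytic coordinate $z\in\mathbb C$, centred there and independent of $\nu$ and $\mu$, with the following property. Put*

$$s=\frac{\nu t}2,\qquad z=\sqrt{\frac\nu{2\beta}}\;e^{-i\omega t}Z,\qquad h(s)=\frac{2i\sqrt{P_c}}{B_*\nu^{3/2}}\,\mu(t)e^{i\omega t}. \tag{18}$$

*Suppose $\|\mu\|_\infty\le L\nu^{3/2}$. Let $f$ satisfy $|f|\le L'$ and $|\int_0^s(h-f)|\le\gamma\le1$ on an interval starting at $0$. Then, for small $\nu$, on that interval and in the region $|Z|\le R$, the substitution*

$$A=Z+\frac{i\nu}{4\omega}e^{2i\omega t}\bar Z-\int_0^s(h-f) \tag{19}$$

*turns (1) into*

$$\dot A=-A+i|A|^2A+f(s)+E(s,A),\qquad |E|+\|D_AE\|\le C(\gamma+\sqrt\nu). \tag{20}$$

**Proof** Put $x=u-u_*$ and $v=u'$. Then $U'=\omega^2x+\alpha_2x^2+\alpha_3x^3$ with $\alpha_2=3au_*/2$ and $\alpha_3=a/2$. For $\nu=0$ and $\mu=0$, the variable $\zeta=x+iv/\omega$ satisfies

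$$\zeta'=-i\omega\zeta-\frac i\omega(\alpha_2x^2+\alpha_3x^3).$$

The substitution $\zeta=z+\alpha_2(3z^2-6|z|^2-\bar z^2)/(12\omega^2)$ removes the quadratic terms. A further cubic substitution removes all cubic terms except the resonant term $|z|^2z$. Its coefficient is

$$i\Big(\frac{5\alpha_2^2}{12\omega^3}-\frac{3\alpha_3}{8\omega}\Big)=i\beta,$$

in agreement with the amplitude–frequency relation in [10, §28].

Damping and input add $(\mu-\nu v)\,\partial z/\partial v$ to $z'$. Here $\partial z/\partial v=i/\omega+O(|z|)$ and $v=\omega\,\mathrm{Im}\,z+O(|z|^2)$. So

$$z'=-i\omega z+i\beta|z|^2z-\frac\nu2(z-\bar z)+\frac{i\mu}\omega+R_4(z)+\mu R_1(z)+\nu R_2(z),$$

where each $R_j$ is real-analytic and $O(|z|^j)$. Since $4P_c/B_*^2=8\beta/\omega^2$, the scaling (18) gives

$$\dot Z=-Z+i|Z|^2Z+e^{2i\omega t}\bar Z+h+O(\sqrt\nu).$$

The $Z$-derivative of the remainder is also $O(\sqrt\nu)$.

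Now differentiate (19). The term $e^{2i\omega t}\bar Z$ cancels, and $h$ is replaced by $f$. The one new term is $\frac{i\nu}{4\omega}e^{2i\omega t}\,d\bar Z/ds$, which is $O(\nu)$ together with its $Z$-derivative. Finally, (19) is real-affine in $Z$, with linear part $I+O(\nu)$ and translation at most $\gamma$. This gives (20). □

The next lemma uses a corrected energy, as in [5]. The correction is made steep near the saddle in order to cover inputs of order $\nu^{3/2}$.

**Lemma 5.2 (Trapping)** *Fix $d\in(0,1]$ so small that the closed intervals of radius $d$ about the critical points of $U$ are disjoint and $|U''|\ge c>0$ on them. Let $\nu$ be small and $\|\mu\|_\infty\le L\nu^{3/2}$. Then:*

(1) *for each minimizer $u_*$, the point $(u_*,0)$ has an open, convex, forward invariant neighbourhood $\Omega_*$ of diameter $O(\sqrt\nu)$;*

(2) *if a solution enters no $\Omega_*$, then $N=3$ and $|u(t)-u_0|<d$ for all large $t$.*

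**Proof** Define a continuous piecewise linear function by

$$\chi(u)=\begin{cases}u-u_*,&|u-u_*|\le d\text{ for a minimizer }u_*,\\ -(u-u_0)/\sqrt\nu,&N=3\text{ and }|u-u_0|\le d\sqrt\nu,\\ d\,\mathrm{sgn}\,U'(u),&\text{elsewhere.}\end{cases}$$

Thus $|\chi|\le1$, $\chi'\le1$ and $\chi U'\ge0$. Let

$$W=\tfrac12v^2+U(u)+\tfrac\nu4\chi(u)v .$$

This function is proper and bounded below. Along solutions, almost everywhere,

$$W'=-\nu v^2+\mu v+\tfrac\nu4\big(\chi'v^2-\chi U'-\nu\chi v+\mu\chi\big).$$

The corners of $\chi$ cause no difficulty, since $v=0$ at almost every time at which $u$ is at a corner.

Use $|\mu v|\le\frac\nu4v^2+L^2\nu^2$ and $\frac{\nu^2}4|v|\le\frac\nu4v^2+\nu^3$. We obtain

$$W'\le-\frac\nu4D+C_1\nu^2,\qquad D:=(2-\chi')v^2+\chi U'\ge0 .$$

In particular, solutions are global, and

$$W'\le-\frac\nu8D\le-C_1\nu^2\qquad\text{wherever }D\ge8C_1\nu. \tag{21}$$

Where $|\chi|=d$ we have $\chi U'\ge c'\sqrt\nu>8C_1\nu$, for some $c'>0$ and all small $\nu$. So the estimate (21) holds outside the sets

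$$\mathcal K_*=\{v^2+c(u-u_*)^2\le8C_1\nu\},\qquad \mathcal K_0=\{v^2+c(u-u_0)^2\le8C_1\nu^{3/2}\},$$

the second being present only if $N=3$.

On the strip $|u-u_*|\le d$ the function $W$ is uniformly convex for small $\nu$, with its minimum at $(u_*,0)$. On $\mathcal K_*$ we have $W\le U(u_*)+C_2\nu$ for some $C_2>0$. By (21), the set

$$\Omega_*=\{|u-u_*|<d,\ W<U(u_*)+2C_2\nu\}\supset\mathcal K_*$$

has the properties stated in (1).

Suppose a solution enters no $\Omega_*$. Since $W$ is bounded below, (21) forces it to visit $\mathcal K_0$ at arbitrarily late times. In particular $N=3$.

On $\mathcal K_0$ we have $W=U(u_0)+O(\nu^{3/2})$. So during an excursion between two visits, $W$ decreases, and its total loss is $O(\nu^{3/2})$. On the other hand, where $d/2\le|u-u_0|\le d$,

$$D\ge v^2+\tfrac12cd^2\ge\sqrt{2c}\,d\,|v|.$$

An excursion reaching $|u-u_0|=d$ would therefore lose at least $\sqrt{2c}\,d^2\nu/16$. This is impossible for small $\nu$. □

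**Proof of Theorem 5.1** We may assume $L\ge2B$.

*Parts (i) and (ii): the wells.* Fix a minimizer $u_*$. Let $f$ be the step function equal to the mean of $h$ on each interval $2\pi n/\omega\le t<2\pi(n+1)/\omega$. Then $f$ is bounded, and Lemma 5.1 applies on $[0,\infty)$ with $\gamma=O(\nu)$.

Write $\langle\cdot\rangle$ for the mean over one such interval. For a suitable $\vartheta$,

$$|\langle\mu e^{i\omega t}\rangle|=\langle\mu\cos(\omega t-\vartheta)\rangle\le\min\Big\{\frac2\pi\|\mu\|_\infty,\ \frac{\langle\mu^2\rangle^{1/2}}{\sqrt2}\Big\}.$$

By (18) and $B\le B_*$, in both cases $f$ has mean power at most $P=(1-\varepsilon)^2P_c$. Thus $g=g(P)<1$.

Solutions in $\Omega_*$ satisfy $|Z|\le R$ for a fixed $R$, so they obey (20). Let $\delta\ne0$ solve the variational equation of (20), and write $(D_AE)\delta=(\varrho_1+i\varrho_2)\delta$. Repeat the computation of Lemma 2.1. The two right sides in (6) gain the terms $\varrho_1$ and $\varrho_2$, and (7) holds with $f$ replaced by $f+E-i\varrho_2A$. Hence Lemma 3.1 gives (12) with an additional term $C\sqrt\nu$, where $C$ may now depend on $\varepsilon$. Take $\nu$ so small that $g-1+C\sqrt\nu<0$.

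Let two solutions lie in $\Omega_*$ at time $t_0$. The segment joining their states lies in $\Omega_*$, and so do its later images. The estimate just obtained is uniform along the segment, and the coordinate changes have bounded distortion in time. So the length of the image tends to zero exponentially. All solutions entering $\Omega_*$ therefore belong to one regime.

*Parts (i) and (ii): the saddle.* Let $N=3$. We argue as in [5]. The initial states leading into the two sets $\Omega_*$ form two disjoint nonempty open sets. These cannot cover the plane, so some solution enters neither.

By Lemma 5.2, the difference $y$ of two such solutions is bounded. For large $t$ it satisfies $y''+\nu y'=q(t)y$, with $q$ bounded and $q\ge c$. Thus

$$(y^2)''+\nu(y^2)'\ge2cy^2 .$$

Let $r_-<0<r_+$ be the roots of $r^2+\nu r=2c$. For large $t_0$ and every $\eta>0$, the maximum principle gives

$$y(t)^2\le y(t_0)^2e^{r_-(t-t_0)}+\eta e^{r_+t},\qquad t\ge t_0 .$$

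Letting $\eta\to0$ shows that $y\to0$. The equation then gives $y'\to0$. These solutions therefore belong to one regime.

The $N$ families of solutions end in disjoint closed intervals, so they form distinct regimes. This proves (i) and (ii).

*Parts (iii) and (iv).* Choose $u_*$ with $B_*=B$. Let $f$ be the drive of Theorem 4.1 for $F=(1+\varepsilon/2)\sqrt{P_c}$, and let $\ell$ be its period. Write $f=i|f|e^{i\vartheta}$. Let $T_\nu$ be a multiple of $2\pi/\omega$ nearest to $2\ell/\nu$. For $0\le t<T_\nu$ and $s=\nu t/2$, define

$$\mu(t)=B\nu^{3/2}\,\frac{|f(s)|}{\sqrt{P_c}}\times\begin{cases}\frac\pi4\,\mathrm{sgn}\cos(\omega t-\vartheta(s))&\text{for (iii)},\\[2pt] \cos(\omega t-\vartheta(s))&\text{for (iv)},\end{cases}$$

and extend with period $T_\nu$. The peak bounds hold. The bound on $\|\mu\|_{\rm rms}$ in (iv) holds for small $\nu$, since $\cos^2$ has mean $1/2$ and $f$ is piecewise continuous.

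With $s$ frozen, the mean of $h$ over a period $2\pi/\omega$ equals $f(s)$ in both cases. By piecewise continuity of $f$,

$$\gamma=\sup_{0\le s\le\nu T_\nu/2}\Big|\int_0^s(h-f)\Big|\to0\qquad\text{as }\nu\to0 .$$

Also $\nu T_\nu/2\to\ell$.

Take a disc containing the horseshoe of $\Psi$ in its interior. Choose $R$ so that solutions of (4) starting in this disc satisfy $|A|\le R-1$. Apply Gronwall's inequality to (20) and to its variational equation. It shows that the map $Z(0)\mapsto Z(\nu T_\nu/2)$ converges to $\Psi$ in $C^1$ on the disc.

Since $e^{-i\omega T_\nu}=1$, this map is the period map of (1) in the coordinate $\sqrt{2\beta/\nu}\,z$. By (C), it has a horseshoe for all small $\nu$.

Finally, fix $\nu$. The Fejér means of $\mu$ converge to $\mu$ in $L^1(0,T_\nu)$ and increase neither norm. Their period maps converge in $C^1$ on compact sets. By (C) again, a Fejér mean of high order is chaotic. This proves (iii) and (iv).

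Since $M_r\le M_c$, formula (17) follows from (i) and (iii). □

We return to the criterion proposed in [4].

**Corollary 5.1** *Let $|\mu_0|>\mu_c$. For every sufficiently small $\nu$ there is a chaotic input for which every solution of (1) satisfies (2) for all large $t$. In particular, the infinitely many periodic solutions in the horseshoe satisfy (2) at all times.*

**Proof** By (1), inequality (2) is equivalent to $a|u(\frac12u^2-\lambda)|>\mu_c$. At the unique minimizer $u_*$ the left side equals $|\mu_0|>\mu_c$. Take the input of Theorem 5.1 (iii). By Lemma 5.2, every solution eventually stays within $O(\sqrt\nu)$ of $u_*$. □

**Remark 5.1** A static load does protect against chaos, by an amount that Theorem 5.1 specifies. By (3), $B\to\infty$ as $|\mu_0|\to\infty$. Given $L$, fix $\mu_0$ so that $\frac\pi4B>L$. Then, for small $\nu$, every input with $\|\mu\|_\infty\le L\nu^{3/2}$ is regular. If instead $\frac\pi4B<L$, then for small $\nu$ some such input is chaotic.

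## 6 Concluding Remarks

The folding threshold of the resonance curve is computed from steady harmonic responses. In the envelope equation it turns out to govern all waveforms. Below it, every drive produces a single regime. Above it, some periodic drive produces a horseshoe. In the weakly damped Duffing system, the change from three regimes to infinitely many therefore takes place within a factor $1+o(1)$ in amplitude, at a level smaller than the Melnikov level by a factor of order $\sqrt\nu$.

The results for (4) are exact. Those for (1) are asymptotic, and no explicit value of $\nu_0$ is given. The chaotic inputs are slowly modulated, with period of order $1/\nu$ for fixed $\varepsilon$. We do not claim that a purely harmonic force gives chaos at this level, nor that the period maps have chaotic attractors. Whether $M_r(\nu)=M_c(\nu)$ at fixed $\nu$ is not settled here.
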